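\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\newcommand{\bs}{\boldsymbol}
\newcommand{\matA}{\bs{A}}
\newcommand{\matB}{\bs{B}}
\newcommand{\matC}{\bs{C}}
\newcommand{\matM}{\bs{M}}
\newcommand{\matW}{\bs{W}}
\newcommand{\eye}{\bs{I}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\CS}[1]{\mathcal{C\!S}\{#1\}}
\newcommand{\rank}[1]{\mathsf{Rank}\{#1\}}

\begin{document}
\title{A Short Exchange Proof of the Conditions for Output Controllability with Sparse Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
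\maketitle

\begin{abstract}
In this paper, we revisit Joseph's theorem on steering the output of a discrete-time linear time-invariant system when each input vector has at most $s\geq1$ nonzero entries. The theorem gives one set of necessary and one set of sufficient rank conditions. Its original proof passes through the Kalman decomposition, a chain of orthogonal projections, and the real Jordan form. We prove sufficiency by repeating a single basis exchange: when too many actuators act at one instant, one of them is traded for an actuator that acts earlier. Necessity remains a dimension count. The proof covers the full theorem and needs only the Cayley--Hamilton theorem and elementary facts about subspaces. Under the sufficient conditions, it also constructs the inputs. Separately, we use Rado's theorem to obtain a condition that is both necessary and sufficient.
\end{abstract}

\section{Introduction}
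A controller often has many actuators at its disposal but can use only a few at a time. It is then natural to ask whether the output of the system can still be brought to every desired value. Joseph~\cite{joseph2020output} bounded the required number of simultaneous actuators from above and below in terms of the ranks of a few matrices. This paper gives a short proof of that theorem.

\subsection{Practical Context and Examples}
Two settings motivate the model in~\cite{joseph2020output}. In a networked control system, the link to the plant carries only a few commands per time step, although their recipients can change. In a social network, a campaigner meets a few people each day and cares about the opinions of only part of the population. In both settings, the budget applies to each instant, so an action that exceeds it might be replaced by an earlier one. Our proof shows that, under Joseph's sufficient conditions, such a replacement is always available.

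\subsection{Related Literature}
We discuss the work closest to our argument. Broader accounts are given in~\cite{joseph2024monograph,ballotta2026survey}.

\subsubsection{Sparse Controllability}
Joseph and Murthy~\cite{joseph2021controllability} characterized controllability of the full state with sparse inputs by means of the Popov--Belevitch--Hautus test. Ballotta, Joseph, and Thete~\cite{ballotta2024pointwise} described schedules that achieve it, treating the zero and nonzero eigenvalues of the state matrix separately. Kondapi \emph{et al.}~\cite{kondapi2025discrete} gave a greedy construction when the blocks of the controllability matrix have nested column spaces. These three results concern the state and do not cover a general output.

\subsubsection{Output Sparse Controllability}
The theorem that we reprove is \cite[Theorem~1]{joseph2020output}. Its proof also divides the problem in two, using projections for one part and the Jordan form for the other. We know of no earlier proof of the full theorem that avoids this division. A condition that is both necessary and sufficient is asked for in~\cite{joseph2020output}, and the survey~\cite{ballotta2026survey} lists this question as open.

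\subsubsection{Basis Exchange}
Replacing one vector of a basis by another is the classical Steinitz exchange. It underlies the theory of independent transversals~\cite{rado1942,perfect1969} and matroid intersection~\cite{edmonds1970}. In control, K\k{e}dzierski and Kraso\'n use the rank drops of a block matrix as quotas for selecting a basis~\cite{kedzierski2026compatible}, and use exchanges to remove conflicts from a schedule~\cite{kedzierski2026repairing}. Their problem is different, since the horizon is fixed and each actuator is used once.

\subsection{Our Contributions}
Section~\ref{sec:system} describes the model, and Section~\ref{sec:conditions} states Joseph's theorem as Theorem~\ref{thm:main}. Our main contribution is the exchange proof of its sufficiency part. The complete proof of the theorem is in Appendix~\ref{app:main} and uses none of the works cited above. The count that proves necessity is Joseph's, written without a change of coordinates.

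We add two results on which that proof does not depend. Theorem~\ref{thm:exact} closes the gap between the necessary and the sufficient conditions. Corollary~\ref{cor:horizon} bounds the number of exchanges and the control horizon when the sufficient conditions hold.

\medskip
\noindent\emph{Notation:} We write $\CS{\cdot}$ for the column space of a matrix and $\matB_{\calS}$ for the columns of $\matB$ with indices in $\calS$. The identity matrix is $\eye$, and its columns are $\bs e_1,\bs e_2,\ldots$. A sum of subspaces is the span of their union, and $\calY/\calZ$ is a quotient space.

\section{Output Sparse Controllability}\label{sec:system}
Let $\matA\in\bbR^{N\times N}$, $\matB\in\bbR^{N\times m}$, and $\matC\in\bbR^{n\times N}$ be arbitrary, and let
\begin{equation}\label{eq:sys}
\bs x_k=\matA\bs x_{k-1}+\matB\bs u_k,\qquad \bs y_k=\matC\bs x_k .
\end{equation}
A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. The system is \emph{output $s$-sparse controllable} if, for every $\bs x_0\in\bbR^N$ and $\bs y_f\in\bbR^n$, some finite sequence of $s$-sparse inputs $\bs u_1,\ldots,\bs u_K$ gives $\bs y_K=\bs y_f$. Our proofs apply whether or not $K$ is allowed to depend on $\bs x_0$ and $\bs y_f$.

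With $\matM_i\triangleq\matC\matA^i\matB$, iterating \eqref{eq:sys} gives
\begin{equation}\label{eq:output}
\bs y_K-\matC\matA^K\bs x_0=\sum_{i=0}^{K-1}\matM_i\bs u_{K-i}.
\end{equation}
We say that a column of $\matM_i$ has \emph{delay} $i$. Columns are identified by their positions, so equal vectors may occur with different delays. A \emph{schedule} is a list of $n$ columns of $\matM_0,\matM_1,\ldots$ that form a basis of $\bbR^n$. It is \emph{$s$-sparse} if at most $s$ of its columns share any one delay.

An $s$-sparse schedule makes the system output $s$-sparse controllable. Indeed, fix any $K$ larger than all its delays, and expand $\bs y_f-\matC\matA^K\bs x_0$ in this basis. Use the coefficient of column $j$ of $\matM_i$ as entry $j$ of $\bs u_{K-i}$, and set all other entries to zero. These inputs are $s$-sparse, and $\bs y_K=\bs y_f$ by \eqref{eq:output}.

\section{Necessary and Sufficient Conditions}\label{sec:conditions}
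For integers $i\geq0$, we define
\begin{align}
\matW&\triangleq\begin{bmatrix}\matA^{N-1}\matB&\cdots&\matA\matB&\matB\end{bmatrix},\\
\calY_i&\triangleq\CS{\matC\matA^i\matW},\label{eq:Ydefn}\\
R_i&\triangleq\rank{\matC\matA^i\matW}-\rank{\matC\matA^{i+1}\matW}.
\end{align}

\begin{theorem}[Joseph~\cite{joseph2020output}]\label{thm:main}
Let $s$ be an integer with $1\leq s\leq m$. If the system \eqref{eq:sys} is output $s$-sparse controllable, then
\begin{equation}\label{eq:ness}
\rank{\matC\matW}=n\ \text{ and }\ \max_{0\leq i\leq N-1}\frac{\sum_{j=0}^iR_j}{i+1}\leq s.
\end{equation}
The system is output $s$-sparse controllable whenever
\begin{equation}\label{eq:suff}
\rank{\matC\matW}=n\ \text{ and }\ \min\Big\{m,\max_{0\leq i\leq N-1}R_i\Big\}\leq s.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Geometric Intuition}
The space $\calY_i$ is spanned by the columns of delay at least $i$. Hence, $R_i$ counts the directions that are available at delay $i$ but at no larger delay. If a schedule has more than $R_i$ columns of delay $i$, one of them can be replaced by a column of larger delay, that is, by an earlier actuation.

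We make this replacement only when a delay has more than $s$ columns. A column that moves therefore leaves at least $s$ columns behind. As there are only $n$ columns, it cannot move indefinitely.

\begin{exam}
Let $\matA=\operatorname{diag}(0,1,1)$, $\matB=\matC=\eye$, and $s=1$. Then $\matM_0=\eye$ and $R_0=1$, while $\matM_i=\matA$ and $R_i=0$ for $i\geq1$. Start from the columns $(\bs e_1,\bs e_2,\bs e_3)$ of $\matM_0$. Three exchanges change their delays as follows:
\[
(0,0,0)\to(0,1,0)\to(0,1,1)\to(0,1,2).
\]
The final schedule uses actuators $3$, $2$, and $1$ at times $1$, $2$, and $3$, respectively.
\end{exam}

\subsection{Simultaneous Necessity and Sufficiency}
The count behind \eqref{eq:ness} looks at the delays $0,\ldots,i$. It becomes exact when applied to every set of delays $\calF\subseteq\{0,\ldots,N-1\}$. Let
\begin{equation}
\calZ_{\calF}\triangleq\calY_N+\sum_{0\leq i\leq N-1,\ i\notin\calF}\CS{\matM_i}.
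\end{equation}

\begin{theorem}\label{thm:exact}
Let $s$ be an integer with $1\leq s\leq m$. The system \eqref{eq:sys} is output $s$-sparse controllable if and only if
\begin{equation}\label{eq:exact}
n-\dim\calZ_{\calF}\leq s|\calF|\quad\text{for all }\calF\subseteq\{0,\ldots,N-1\}.
\end{equation}
This can be decided with a number of exact rank computations that is polynomial in $N$ and $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The empty set gives the rank condition in \eqref{eq:ness}, and the sets $\{0,\ldots,i\}$ give the sparsity bound. Other sets can be decisive. In \cite[Example~1]{joseph2020output}, we have $n=3$ and $\dim\calZ_{\{1\}}=1$. So \eqref{eq:exact} rules out $s=1$, although \eqref{eq:ness} does not.

\subsection{Comparison with Existing Results}
We compare Appendix~\ref{app:main} with Steps A--E of \cite[Appendix~A]{joseph2020output}.

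\subsubsection{Change of coordinates}
Step~A rewrites $R_i$ using the Kalman decomposition and two lemmas on pseudo-inverses. We read $R_i$ directly as $\dim(\calY_i/\calY_{i+1})$, and the count of Step~B then needs no preparation.

\subsubsection{Construction of the inputs}
Steps~C and D remove the target output layer by layer, by an induction on differences of orthogonal projections. A residual in $\calY_N$ remains. Step~E splits non-sparse inputs for this residual into sparse pieces and moves the pieces to disjoint time intervals. This requires a third lemma, proved by the real Jordan form, that expresses a power of a matrix through higher powers.

One exchange rule replaces these three steps and the lemma. It does not distinguish the layers from the residual, or zero from nonzero eigenvalues, because it uses only $R_i\leq s$. The delays $i\geq N$ are just those at which this inequality is automatic.

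\subsection{Design of Sparse Control Inputs}
The proof of sufficiency is an algorithm, and its termination argument bounds the horizon.

\begin{cor}\label{cor:horizon}
Suppose that $1\leq s\leq m$ and \eqref{eq:suff} holds. From any schedule among the columns of $\matC\matW$, at most $n(\lceil n/s\rceil-1)$ exchanges lead to an $s$-sparse schedule whose delays are all less than $N\lceil n/s\rceil$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:horizon}.
\end{proof}

This schedule serves all $\bs x_0$, all $\bs y_f$, and all $K\geq N\lceil n/s\rceil$. The inputs are found by solving one $n\times n$ linear system. We do not claim that this horizon is the shortest in general, but the horizon $K=n$ quoted in \cite[Section~III-F]{joseph2020output} can be too short. For example, let $\matA$ be the shift $\bs e_1\mapsto\cdots\mapsto\bs e_N\mapsto\bs0$, with $\matB=\bs e_1$ and $\matC=\bs e_N^{\mathsf T}$. Then $n=s=1$ and \eqref{eq:suff} holds, but $\matM_i=0$ for $i<N-1$. So $N$ steps are needed.

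\section{Conclusion}
We proved Joseph's conditions for output sparse controllability by a dimension count and a repeated basis exchange. Under the sufficient conditions, the exchanges also yield a schedule with an explicit horizon. With the help of Rado's theorem, we extended the count to an exact test. Our arguments ignore the size of the inputs, and choosing the exchanges to keep the control energy small is left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first interpret $R_i$, and then prove necessity and sufficiency.

\subsection{The Meaning of $R_i$}
By the Cayley--Hamilton theorem, $\CS{\matA^i\matW}$ is spanned by the columns of all $\matA^k\matB$ with $k\geq i$. These subspaces of $\bbR^N$ decrease with $i$, and each is the image under $\matA$ of the preceding one. So the chain is constant from its first repetition onward, and in particular for $i\geq N$. Multiplying by $\matC$, we get
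\begin{equation}\label{eq:tail}
\calY_i=\sum_{k\geq i}\CS{\matM_k},\qquad \calY_N=\calY_{N+1}=\cdots.
\end{equation}
Thus $\calY_i=\CS{\matM_i}+\calY_{i+1}$, and
\begin{equation}\label{eq:R}
R_i=\dim(\calY_i/\calY_{i+1})\leq m,\qquad R_i=0\ \text{ for }i\geq N.
\end{equation}

\subsection{Necessity of \eqref{eq:ness}}
Suppose that the system is output $s$-sparse controllable, and take $\bs x_0=\bs0$. By \eqref{eq:output} and \eqref{eq:tail}, every output lies in $\calY_0$, so $\rank{\matC\matW}=n$. Now fix $i$. Every output produced by $s$-sparse inputs, at any time, lies in one of the finitely many subspaces
\begin{equation}\label{eq:cover}
\calY_{i+1}+\sum_{j=0}^{i}\CS{\matC\matA^j\matB_{\calS_j}},\qquad|\calS_j|\leq s.
\end{equation}
Finitely many proper subspaces cannot cover $\bbR^n$, since each has measure zero. So one of these subspaces is $\bbR^n$, and
\[
(i+1)s\geq n-\dim\calY_{i+1}=\sum_{j=0}^iR_j .
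\]

\subsection{Sufficiency of \eqref{eq:suff}}
By \eqref{eq:suff} and \eqref{eq:R}, we have $R_i\leq s$ for every $i\geq0$. Since $\rank{\matC\matW}=n$, the columns of $\matC\matW$ contain a schedule. We apply the following exchange as long as the schedule is not $s$-sparse.

\emph{Exchange.} Suppose that the schedule has $p>s$ columns of delay $i$, and let $\calU$ be the span of its other columns. The $p$ columns lie in $\calY_i$ and $p>\dim(\calY_i/\calY_{i+1})$, so a nontrivial linear combination of them lies in $\calY_{i+1}$. This combination is not in $\calU$, because the schedule is a basis. Hence $\calY_{i+1}\not\subseteq\calU$, and some column $\bs v$ of delay greater than $i$ lies outside $\calU$. In the expansion of $\bs v$ in the basis, one of the $p$ columns therefore has a nonzero coefficient. Replacing that column by $\bs v$ gives another schedule.

\emph{Termination.} A delay loses a column only when it has more than $s$, so from then on it always has at least $s$. An entry of the list that has been replaced $t$ times has left $t$ distinct delays, all smaller than its present one. Each of these delays holds at least $s$ of the other $n-1$ entries, so
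\begin{equation}\label{eq:count}
ts\leq n-1.
\end{equation}
As $s\geq1$, each of the $n$ entries is replaced only finitely often. The process thus ends with an $s$-sparse schedule, and the system is output $s$-sparse controllable by \eqref{eq:output}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We use the defect form of Rado's theorem on independent transversals.

\begin{known}[\cite{rado1942,perfect1969}]\label{thm:rado}
Let $\calE_1,\ldots,\calE_q$ be finite subsets of a vector space. The largest number of linearly independent vectors that can be obtained by choosing at most one vector from each $\calE_l$ equals
\[
\min_{\calJ\subseteq\{1,\ldots,q\}}\Big(|\calJ|+\dim\operatorname{span}\bigcup_{l\notin\calJ}\calE_l\Big).
\]
\end{known}

We show that controllability and \eqref{eq:exact} are both equivalent to the following statement.
\begin{itemize}
\item[(P)] Some columns of $\matM_0,\ldots,\matM_{N-1}$, at most $s$ from each, map to a basis of $\bbR^n/\calY_N$.
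\end{itemize}

First, suppose that the system is output $s$-sparse controllable. By \eqref{eq:tail}, $\calZ_{\calF}$ contains every column whose delay is not in $\calF$. As in \eqref{eq:cover}, the finitely many subspaces $\calZ_{\calF}+\sum_{j\in\calF}\CS{\matC\matA^j\matB_{\calS_j}}$ with $|\calS_j|\leq s$ cover $\bbR^n$. So one of them equals $\bbR^n$, which gives \eqref{eq:exact}.

Next, suppose that \eqref{eq:exact} holds. Apply Theorem~\ref{thm:rado} in $\bbR^n/\calY_N$ to the family consisting of $s$ copies of the set of columns of each of $\matM_0,\ldots,\matM_{N-1}$. Given $\calJ$, let $\calF$ be the set of delays all of whose $s$ copies are indexed by $\calJ$. Then $|\calJ|\geq s|\calF|$, and the sets outside $\calJ$ span $\calZ_{\calF}/\calY_N$. So the quantity being minimized is at least
\[
s|\calF|+\dim\calZ_{\calF}-\dim\calY_N\geq n-\dim\calY_N,
\]
and (P) follows.

Finally, suppose that (P) holds. By \eqref{eq:tail}, the columns of delay at least $i$ span $\calY_N$ for every $i\geq N$. So we can choose a basis of $\calY_N$ one column at a time, with strictly increasing delays that are all at least $N$. Together with the columns in (P), it forms an $s$-sparse schedule. Hence, the system is output $s$-sparse controllable.

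It remains to test (P). Consider two matroids on the $Nm$ columns of $\matC\matW$. In the first, a set is independent if it is linearly independent modulo $\calY_N$. In the second, a set is independent if it has at most $s$ columns of each delay. Statement (P) asks for a common independent set of size $n-\dim\calY_N$. The matroid intersection algorithm finds a largest common independent set of two matroids with a number of independence tests that is polynomial in the size of the ground set~\cite{edmonds1970}, \cite[Chapter~41]{schrijver2003}. Here, each test is a count or one rank computation on a matrix with $n$ rows and at most $2Nm$ columns.\hfill$\square$

\section{Proof of Corollary~\ref{cor:horizon}}\label{app:horizon}
By \eqref{eq:count}, each entry is replaced $t\leq\lceil n/s\rceil-1$ times, which bounds the number of exchanges. By \eqref{eq:Ydefn}, the columns of delays $i+1,\ldots,i+N$ already span $\calY_{i+1}$. So $\bs v$ can always be chosen to raise the delay by at most $N$. The initial delays are at most $N-1$, and therefore every final delay is at most $N-1+tN\leq N\lceil n/s\rceil-1$.\hfill$\square$

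\begin{thebibliography}{99}
\bibitem{joseph2020output}
G.~Joseph, ``Output controllability of a linear dynamical system with sparse controls,'' arXiv:2005.12746, 2020.

\bibitem{joseph2024monograph}
G.~Joseph, ``Sparse actuator control of discrete-time linear dynamical systems,'' \emph{Found. Trends Syst. Control}, vol.~11, no.~3, pp.~186--284, 2024.

\bibitem{ballotta2026survey}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{joseph2021controllability}
G.~Joseph and C.~R. Murthy, ``Controllability of linear dynamical systems under input sparsity constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2, pp.~924--931, 2021.

\bibitem{ballotta2024pointwise}
L.~Ballotta, G.~Joseph, and I.~R. Thete, ``Pointwise-sparse actuator scheduling for linear systems with controllability guarantee,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~2361--2366, 2024.

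\bibitem{kondapi2025discrete}
K.~P. V.~S. Kondapi, C.~Sriram, G.~Joseph, and C.~R. Murthy, ``Discrete-time linear dynamical system control using sparse inputs with time-varying support,'' arXiv:2506.18514, 2025.

\bibitem{rado1942}
R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.

\bibitem{perfect1969}
H.~Perfect, ``A generalization of Rado's theorem on independent transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~66, pp.~513--515, 1969.

\bibitem{edmonds1970}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~69--87.

\bibitem{kedzierski2026compatible}
D.~E. K\k{e}dzierski and P.~Kraso\'n, ``Compatible bases and actuator scheduling,'' arXiv:2610.03353, 2026.

\bibitem{kedzierski2026repairing}
D.~E. K\k{e}dzierski and P.~Kraso\'n, ``Repairing actuator schedules under graph constraints,'' arXiv:2611.19291, 2026.

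\bibitem{schrijver2003}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\end{document}
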